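\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The GARCH extremogram, uniformly in the lag]{The extremogram of a multivariate GARCH process at high thresholds, uniformly in the lag}
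\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The extremogram is a limit over high thresholds at a fixed lag, but it is used at one threshold and many lags. We find the asymptotic form of the normalized covariances of exceedances as the threshold $x$ tends to infinity, with a relative error that vanishes uniformly over all lags $h\ge1$. We treat constant conditional correlation GARCH processes of any order and dimension with irreducible volatility spillovers and positive own first-order ARCH coefficients. We assume Kesten's moment condition and a density condition that Gaussian and Student innovations satisfy. Three cases occur. In the first, the limiting extremogram has to be multiplied by $1-\exp(-c(\log x)^2/h)$. In the second, which is critical, the factor is $1+\exp(-c(\log x)^2/h)$. In the third, a term with a slower exponential rate has to be added, and it takes over at an explicit lag of order $\log x$. In every case, the conditional probability of an exceedance is asymptotic to the extremogram plus the unconditional probability, uniformly in the lag.
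\end{abstract}

\maketitle

\section{The extremogram at a finite threshold}

This paper is about the way in which the dependence between extreme returns dies out over time. We consider a strictly stationary $d$-variate series
\[
\bX_t=\mathrm{diag}(\sigma_{1,t},\dots,\sigma_{d,t})\,\bZ_t,\qquad t\in\mathbb Z,
\]
with iid innovations $\bZ_t$ and GARCH volatilities $\sigma_{i,t}$. For sets $A,B\subset\R$ bounded away from zero, the \emph{extremogram} ($i=j$) and \emph{cross-extremogram} ($i\ne j$) of Davis and Mikosch \cite{DM} are
\[
\rho_{ij}(h)=\lim_{x\to\infty}\P(X_{j,h}\in xB\mid X_{i,0}\in xA).
\]
They are the limits of the normalized covariances
\begin{align*}
\rho_{ij}(h,x)&=\frac{\mathrm{cov}\big(\1(X_{i,0}\in xA),\1(X_{j,h}\in xB)\big)}{\P(X_{i,0}\in xA)}\\
&=\P(X_{j,h}\in xB\mid X_{i,0}\in xA)-\P(X_{j,0}\in xB).
\end{align*}
Throughout, $A$ and $B$ are non-empty finite unions of non-degenerate intervals, such as $(1,\infty)$ or $(-\infty,-1)$.

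In the definition the lag is fixed and the threshold grows. In applications one picks a high quantile and looks along the lags. For example, Matsui and Mikosch \cite{MM} compare bivariate GARCH$(1,1)$ models with five-minute returns at lags that span a full trading day. On the theoretical side, they bound the limiting extremograms of the volatilities by exponentially decreasing sequences, as \cite{DM} did in the univariate case. Numerical methods for the limits at given lags are due to Ehlert et al.\ \cite{EFJS} and Laurini et al.\ \cite{LFT}. These results do not say up to which lag the limit describes the process at level $x$, or what replaces it afterwards. The distinction also arises in inference, where the central limit theorem of \cite{DM} is centered at the finite-threshold probability.

We answer both questions under conditions (H1)--(H3) of Section~\ref{sec:model}. These require irreducible spillovers, positive own first-order ARCH coefficients, a regular positive innovation density and Kesten's moment condition. The squared volatilities are driven by iid matrices $\bA_t$, and the answer is expressed through
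\begin{equation}\label{eq:m}
m(s)=\lim_{n\to\infty}\big(\E\|\bA_1\cdots\bA_n\|^s\big)^{1/n},\qquad \Lambda=\log m.
\end{equation}
The positive root $\kappa$ of $m(\kappa)=1$ gives the tail index $2\kappa$ of the returns. Let $s_0\in(0,\kappa)$ minimize $m$. Then $\rho_{ij}(h)\sim c_{ij}h^{-1/2}m(s_0)^h$ as $h\to\infty$. Put
\[
\Xi(h,x)=\exp\Big(-\frac{8(\log x)^2}{\Lambda''(s_0)\,h}\Big).
\]
Our main result, Theorem~\ref{thm:main}, says that as $x\to\infty$, \emph{uniformly in $h\ge1$},
\begin{equation}\label{eq:main}
\rho_{ij}(h,x)\sim
\begin{cases}
\rho_{ij}(h)\,\big(1-\Xi(h,x)\big),& s_0<1,\\[2pt]
\rho_{ij}(h)\,\big(1+\Xi(h,x)\big),& s_0=1,\\[2pt]
\rho_{ij}(h)+c_{ij}^*\,x^{-2(s_1-1)}\,m(1)^h,& s_0>1.
\end{cases}
\end{equation}
In the last line $c_{ij}^*>0$, and $s_1>s_0$ is the second solution of $m(s)=m(1)$. Thus the extremogram describes the covariances up to lags of order $(\log x)^2$ in the first two cases and of order $\log x$ in the third. At later lags it is too large, too small by a factor tending to two, or exponentially too small, respectively. These changes always take place after the covariance term has fallen below $\P(X_{j,0}\in xB)$. Hence one formula for the conditional probability holds in all three cases; see Corollary~\ref{cor:cond}.

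Related phenomena are known in other settings. The position of $s_0$ relative to $1$ separates weakly, intermediately and strongly subcritical branching processes in a random environment; see Guivarc'h and Liu \cite{GL}, Geiger et al.\ \cite{GKV} and, for several types, Peign\'e and Pham \cite{PP}. Buraczewski et al.\ \cite{BCDZ,BDZ} study passage times of scalar perpetuities over a level $x$ at times proportional to $\log x$, and the special role of $m(1)$ appears in their work too.

The proof of \eqref{eq:main} needs a local limit theorem for a killed Markov random walk whose relative error vanishes however slowly the barrier recedes. For products of positive matrices, Grama and Xiao \cite{GX} prove conditioned local limit theorems without any density assumption. In the range just described they obtain an upper bound, under a comparability condition on the matrix entries that non-scalar GARCH matrices violate. We prove the estimates that we need in Section~\ref{sec:walk} and apply them in Section~\ref{sec:main}. Section~\ref{sec:cons} gives some consequences.

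\section{Preliminaries on multivariate GARCH processes}

We write $c,C$ for positive constants whose values may change, $|\cdot|$ for the $\ell^1$-norm, and $u'$ for the transpose of a vector or matrix $u$. Inequalities between vectors or matrices hold entrywise.

\subsection{The model}\label{sec:model}
We use the constant conditional correlation model of Bollerslev \cite{Bo} in its version with spillovers,
\begin{equation}\label{eq:garch}
\sigma_{i,t}^2=\omega_i+\sum_{k=1}^q\sum_{j=1}^d\big(\alpha_{k,ij}X_{j,t-k}^2+\beta_{k,ij}\sigma_{j,t-k}^2\big),\qquad i=1,\dots,d.
\end{equation}
Here $d,q\ge1$, $\omega_i>0$, the other coefficients are non-negative, and $\E Z_{j,0}^2=1$. Unequal ARCH and GARCH orders are obtained by setting coefficients to zero. We assume the following.
\begin{itemize}
\item[(H1)] We have $\alpha_{1,ii}>0$ for all $i$, and the matrix with entries $\sum_k(\alpha_{k,ij}+\beta_{k,ij})$ is irreducible.
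\item[(H2)] The vector $\bZ_0$ has a positive continuous density on $\R^d$. Its marginal densities $p_j$ are continuous, and $p_j(z)\le C(1+|z|)^{-1-2\bar s}$ for some $\bar s>1$.
\end{itemize}

Let $q_i$ be the largest $k$ with $\sum_j(\alpha_{k,ij}+\beta_{k,ij})>0$, and let $D=\sum_iq_i$. Consider vectors $\bW_t\in\R^D$, indexed by the pairs $(k,i)$ with $1\le k\le q_i$, such that
\[
W_{t+1}(k,i)=\frac{\omega_i}{q_i}+\sum_j\big(\alpha_{k,ij}Z_{j,t}^2+\beta_{k,ij}\big)W_t(1,j)+W_t(k+1,i),
\]
where $W_t(q_i+1,i)=0$. Then $\sigma_{i,t}^2=W_t(1,i)$ solves \eqref{eq:garch}. We write this recursion as
\begin{equation}\label{eq:sre}
\bW_t=\bA_t\bW_{t-1}+\bB,
\end{equation}
where $\bB>0$ is constant and $\bA_t\ge0$ is a function of $\bZ_{t-1}$. By (H2), the function $m$ in \eqref{eq:m} is finite on $(0,\bar s)$. The value $m(1)$ is the spectral radius of $\E\bA_1$. Our last assumption is Kesten's condition.
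\begin{itemize}
\item[(H3)] There is $\kappa\in(0,\bar s)$ with $m(\kappa)=1$.
\end{itemize}
Conditions (H1)--(H3) are in force for the rest of the paper.

Non-degenerate Gaussian innovations satisfy (H2) with any $\bar s>1$. So do non-degenerate Student innovations with $2\bar s>2$ degrees of freedom. In these examples (H3) holds, with $\bar s$ large in the Gaussian case, whenever the top Lyapunov exponent of $(\bA_t)$ is negative. Indeed, then $m(s)<1$ for small $s$, while $m(s)\ge\E(\alpha_{1,11}Z_{1,0}^2)^s$ is unbounded.

\subsection{A change of measure}
Let $\bS=\{\theta\in[0,\infty)^D:|\theta|=1\}$. We write a non-zero vector $u\ge0$ as $u=e^z\theta$ and identify it with $(\theta,z)\in\bS\times\R$. Starting from $U_0=u$, put
\[
U_n=\bA_n'U_{n-1}=(\Theta_n,S_n),\qquad R_n=\sum_{k=0}^{n-1}U_k'\bB.
\]
Iterating \eqref{eq:sre} and reversing the order of the matrices, we see that
\begin{equation}\label{eq:dual}
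\text{given $\bW_1=w$, the variable $u'\bW_{n+1}$ has the law of $R_n+U_n'w$.}
\end{equation}
The change of measure in the next lemma goes back to Kesten \cite{Ke}; see also Buraczewski et al.\ \cite{BDM}.

\begin{lemma}\label{lem:tilt}
Let $0<s<\bar s$.
\begin{itemize}
\item[(a)] There is a positive continuous function $r_s$ on $[0,\infty)^D\setminus\{0\}$, homogeneous of degree $s$, such that $\E r_s(\bA_1'u)=m(s)r_s(u)$.
\item[(b)] The Markov kernel $Q_sg(u)=\E[(r_sg)(\bA_1'u)]/(m(s)r_s(u))$ commutes with shifts in $z$. There are $N\ge1$, $c_1>0$, a probability measure $\pi_*$ on $\bS$ and a bounded open interval $I$ such that
\begin{equation}\label{eq:minor}
Q_s^N((\theta,0),\cdot)\ge c_1\,\pi_*\otimes\mathrm{Unif}(I),\qquad\theta\in\bS.
\end{equation}
\item[(c)] The function $\Lambda$ is analytic at $s$, $\Lambda''(s)>0$, and $\Lambda(0+)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
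Almost surely, $\bA_t$ has the same zero entries as $\E\bA_1$. By (H1) and the choice of the $q_i$, this matrix is irreducible and has a positive diagonal entry. Hence, for some $N_0$, every product of $N_0$ of the $\bA_t$ is a.s.\ positive.

(a) Send a probability measure $\varrho$ on $\bS$ to the normalized version of the measure $\int\E[|\bA_1\theta|^s;\,\bA_1\theta/|\bA_1\theta|\in\cdot\,]\,\varrho(d\theta)$. This map is weakly continuous, so it has a fixed point $\varrho$ by the Schauder--Tychonoff theorem. The function $r_s(u)=\int(u'\theta)^s\varrho(d\theta)$ satisfies $\E r_s(\bA_1'u)=\tilde m\,r_s(u)$ for some $\tilde m>0$. It is positive because $U_{N_0}>0$. Therefore $\E|U_n|^s\asymp\tilde m^n|u|^s$, and $\tilde m=m(s)$.

(b) There is a compact set $\mathcal K\subset(0,\infty)^D$ such that $U_{N_0}\in\mathcal K$ with probability at least $1/2$ for every $U_0\in\bS$. The map $u\mapsto\bA_t'u$ moves coordinate $(k,i)$ to position $(k+1,i)$ if $k<q_i$. In position $(1,j)$ it puts
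\[
Z_{j,t-1}^2\sum_{k,i}\alpha_{k,ij}u(k,i)+\sum_{k,i}\beta_{k,ij}u(k,i),
\]
and the coefficient of $Z_{j,t-1}^2$ is positive for $u>0$. Now start from $u\in\mathcal K$ and let $V_l=(U_l(1,j))_{j\le d}$. By (H2), for large $L$ the density of $(V_1,\dots,V_q)$ is bounded below on $\prod_{l\le q}[L^l,2L^l]^d$, uniformly in $u\in\mathcal K$. The vector $U_q$ is a subvector of $(V_1,\dots,V_q)$. So with $N=N_0+q$, the law of $U_N$ dominates a multiple of Lebesgue measure on a fixed box, uniformly in $U_0\in\bS$. This gives \eqref{eq:minor}.

(c) By \eqref{eq:minor}, the chain $(\Theta_n)$ is uniformly geometrically ergodic under $Q_s$. Denote its invariant law by $\pi_s$, and write $\P^s_u,\E^s_u$ for the chain $(U_n)$ with kernel $Q_s$ started at $u$. The operators $Q_{s,t}\chi(\theta)=\E_\theta^s[e^{\mathrm itS_1}\chi(\Theta_1)]$ act on bounded measurable functions and are analytic in $t$ near $0$. Perturbation theory for a simple isolated eigenvalue (see Hennion and Herv\'e \cite{HH}) gives, for complex $|t|\le t_0$,
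\begin{equation}\label{eq:pert}
Q_{s,t}^n=e^{n(\Lambda(s+\mathrm it)-\Lambda(s))}\,\Gamma_t+O(e^{-cn}).
\end{equation}
Here $\Gamma_t$ and the leading eigenvalue are analytic, and $\Gamma_0\chi=\pi_s(\chi)$. Part (a) identifies this eigenvalue for imaginary $t$, so the exponent is an analytic extension of $\Lambda$. For real $t$, \eqref{eq:minor} yields
\begin{equation}\label{eq:cramer}
\|Q_{s,t}^N\|\le1-c_1+\frac{c_1}{|I|}\Big|\int_Ie^{\mathrm itz}dz\Big|\le e^{-c\min(1,t^2)}.
\end{equation}
Comparing this with the leading eigenvalue shows that $\Lambda''(s)>0$. Finally, $\E(\alpha_{1,11}Z_{1,0}^2)^s\le m(s)\le\E\|\bA_1\|^s$ gives $\Lambda(0+)=0$.
\end{proof}

We keep the notation $\pi_s,\P_u^s,\E_u^s$. The measure $\lambda_s=\pi_s\otimes\mathrm{Leb}$ is invariant for $Q_s$. The increments of $S_n$ have an exponential moment, uniformly in $\theta$, and their stationary mean is $\Lambda'(s)$. For a function $G$ of $U_0,\dots,U_n$,
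\begin{equation}\label{eq:com}
\E[G\,r_s(U_n)]=m(s)^nr_s(u)\,\E^s_uG.
\end{equation}
In particular, if $p>0$ and $s+p<\bar s$, then
\begin{equation}\label{eq:mom}
\E_u^s|U_n|^p\le C|u|^pe^{n(\Lambda(s+p)-\Lambda(s))}.
\end{equation}
By strict convexity and (H3), $\Lambda$ is negative on $(0,\kappa)$ and has a unique minimizer $s_0\in(0,\kappa)$.

\subsection{Regular variation}
Since $\Lambda(s_0)<0$, the top Lyapunov exponent is negative and \eqref{eq:sre} has a unique strictly stationary solution, which is causal. We use Kesten's theorem \cite{Ke} in the following form; see \cite[Section~4.4]{BDM} and Boman and Lindskog \cite{BL}. Suppose that $\bA_1\ge0$ has a.s.\ no zero row or column, that $\bB>0$ is constant, that the Lyapunov exponent is negative, and that $m(\kappa)=1$ and $\E\|\bA_1\|^\kappa\log^+\|\bA_1\|<\infty$. Suppose also that the logarithms of the spectral radii of the positive products of matrices in the support of $\bA_1$ generate a dense subgroup of $\R$. Then
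\begin{equation}\label{eq:kesten}
v^\kappa\,\P(\bW_0/v\in\cdot)\to\nu,\qquad v\to\infty,
\end{equation}
vaguely on $[0,\infty]^D\setminus\{0\}$, for a non-null Radon measure $\nu$ with no mass at infinity.

The last hypothesis holds here. Indeed, the spectral radius of $\bA_1^{N_0}$ is a continuous unbounded function of $\bZ_0\in(0,\infty)^d$. By stationarity and the multivariate Breiman lemma of Basrak et al.\ \cite{BaDM}, we have $\nu=\int\P(\bA_{N_0}\cdots\bA_1w\in\cdot)\,\nu(dw)$. Hence $\nu$ is concentrated on $(0,\infty)^D$.

\begin{lemma}\label{lem:Y}
As $x\to\infty$, the quantity $x^{2\kappa}\P(X_{i,0}\in xA)$ has a positive finite limit. Let $\bY_x$ have the law of $\bW_1/x^2$ given $X_{i,0}\in xA$. Then $\bY_x$ converges in distribution to a vector $\bY>0$, and $\sup_{x\ge1}\E|\bY_x|^s<\infty$ for $0<s<\kappa$.
\end{lemma}

\begin{proof}
Let $g$ be bounded and Lipschitz, let $v=x^2$, and put
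\[
G(w)=\E\big[g(\bA_1w);\ w(1,i)^{1/2}Z_{i,0}\in A\big].
\]
The function $G$ is continuous, and $|G(w)|\le C\min(1,|w|^{\bar s})$. Since $\bar s>\kappa$, \eqref{eq:kesten} gives $v^\kappa\E G(\bW_0/v)\to\int G\,d\nu$. The choice $g=1$ proves the first claim. In general,
\[
\E[g(\bW_1/v);X_{i,0}\in xA]=\E G(\bW_0/v)+O(v^{-\kappa-1}),
\]
which proves the convergence. The limit is positive because $\bA_1w>0$ for $w>0$. Finally, $\P(|\bY_x|>t)\le\P(|\bW_1|>tv)/\P(X_{i,0}\in xA)\le Ct^{-\kappa}$.
\end{proof}

\section{The associated random walk and its properties}\label{sec:walk}

\subsection{The free walk}
We call a measurable $g(\theta,z)$ a \emph{test function} if $|g|\le Ce^{-c|z|}$ and $z\mapsto g(\cdot,z)$ is continuous in the supremum norm. We call it \emph{smooth} if, in addition, it is $C^2$ in $z$ with $|\partial_zg|+|\partial_z^2g|\le Ce^{-c|z|}$. Every test function lies between two smooth ones whose $\lambda_s$-integrals are arbitrarily close. To see this, truncate $g$, mollify it in $z$, and add or subtract a small multiple of $1/\cosh(cz/2)$.

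Let $\varphi_n$ and $\Phi_n$ be the density and the distribution function of $N(0,n\Lambda''(s))$. With a small constant $c>0$, put
\[
\epsilon_n(z)=n^{-3/2}\big(1+|z|e^{-cz^2/n}\big).
\]
The next lemma follows from the usual Fourier and splitting arguments.

\begin{lemma}\label{lem:free}
Let $0<s<\bar s$ and $\mu=\Lambda'(s)$. The bounds in {\rm(a)--(c)} are uniform in $n\ge1$, $\theta$ and $z$.
\begin{itemize}
\item[(a)] For a smooth test function $g$,
\[
|Q_s^ng(\theta,z)-\lambda_s(g)\varphi_n(z+n\mu)|\le C\epsilon_n(z+n\mu).
\]
\item[(b)] If $\mu=0$ and $\chi$ is bounded, then
\[
|\E_\theta^s[\chi(\Theta_n);S_n\le z]-\pi_s(\chi)\Phi_n(z)|\le C\|\chi\|_\infty n^{-1/2}.
\]
\item[(c)] For measurable $g$ and $b\in\R$, with constants that do not depend on $g$ or $b$,
\begin{gather*}
Q_s^n|g|\le Cn^{-1/2}\lambda_s(|g|)+Ce^{-cn}\Big(\|g\|_\infty+\sup_\theta\int|g(\theta,z)|\,dz\Big),\\
|Q_s^ng(\theta,z+b)-Q_s^ng(\theta,z)|\le C(1+|b|)\|g\|_\infty n^{-1/2}.
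\end{gather*}
\item[(d)] If $\mu>0$ and $g$ is a test function, then $\sum_{n\ge0}Q_s^ng(\theta,z)$ is bounded and tends to $\lambda_s(g)/\mu$ as $z\to-\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\hat g_t(\theta)=\int e^{-\mathrm itz}g(\theta,z)\,dz$. Then $\|\hat g_t\|_\infty\le C/(1+t^2)$ and
\[
Q_s^ng(\theta,z)=\frac1{2\pi}\int e^{\mathrm itz}\,Q_{s,t}^n\hat g_t(\theta)\,dt.
\]
By \eqref{eq:cramer}, the range $|t|>t_0$ contributes $O(e^{-cn})$. If $t_0$ is small and $|t|\le t_0$, a Taylor expansion in \eqref{eq:pert} shows that $e^{-\mathrm itn\mu}Q_{s,t}^n\hat g_t(\theta)$ equals
\[
e^{-n\Lambda''(s)t^2/2}\big(\lambda_s(g)+a_1(\theta)t+a_3nt^3\big)+O\big(t^2e^{-cnt^2}+e^{-cn}\big)
\]
with bounded coefficients $a_1,a_3$. The remainder contributes $O(n^{-3/2})$. The two odd terms contribute bounded multiples of $\varphi_n'$ and $n\varphi_n'''$, and both are $O(\epsilon_n)$.

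(b) We may assume that $0\le\chi\le1$. The remainder in \eqref{eq:pert} is analytic, so its derivative near $0$ is also $O(e^{-cn})$. Hence, for small real $t$,
\[
\big|Q_{s,t}^n\chi-e^{-n\Lambda''(s)t^2/2}Q_{s,0}^n\chi\big|\le C|t|\big(e^{-cnt^2}+e^{-cn}\big).
\]
Apply Esseen's smoothing inequality and use $Q_{s,0}^n\chi=\pi_s(\chi)+O(e^{-cn})$.

(c) Generate the chain in blocks of length $N$. By \eqref{eq:minor}, in each block we may, independently with probability $c_1$, draw the new direction from $\pi_*$ and the increment from $\mathrm{Unif}(I)$. These uniform increments affect neither the directions nor the other increments. Outside an event of probability $O(e^{-cn})$ there are at least $cn$ of them. Their sum then has a unimodal density bounded by $Cn^{-1/2}$, and a shift by $b$ changes this density by at most $C|b|n^{-1/2}$ in $L^1$. Condition on all other variables. This gives the second bound, and the first follows from the geometric ergodicity of $(\Theta_n)$.

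(d) We may assume that $g$ is smooth. The Gaussian renewal density $\sum_{n\ge1}\varphi_n(z+n\mu)$ is bounded and tends to $1/\mu$. Its boundedness, for a larger variance, also gives $\sum_{n\ge k}\epsilon_n(z+n\mu)\le Ck^{-1/2}$. Each single term $Q_s^ng(\theta,z)$ tends to zero as $z\to-\infty$. Now apply (a).
\end{proof}

\subsection{A reflection principle}\label{sec:refl}
From now on $\varphi_n$ and $\Phi_n$ refer to $s=s_0$, for which the walk is centered. In this subsection we write $Q=Q_{s_0}$, $\lambda=\lambda_{s_0}$, $\P_u=\P_u^{s_0}$ and $\E_u=\E_u^{s_0}$. Put
\[
K(u)=e^{-u'\bB},\qquad Tg=K\,Qg,\qquad\text{so that}\qquad T^ng(u)=\E_u[e^{-R_n}g(U_n)].
\]
Thus $T$ describes a walk that is killed softly near the level $z=0$. For a small $\eps\in(0,1)$ with $s_0+2\eps<\bar s$, let $H=r_{s_0+\eps}/r_{s_0}$. Then $H(u)\asymp|u|^\eps$, and $QH=(1+c_0)H$ with $c_0=m(s_0+\eps)/m(s_0)-1>0$.

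The following estimate controls the walk near the barrier without time reversal. Its proof uses the link between persistence and the expected maximum of a process with stationary increments; cf.\ Aurzada et al.\ \cite{AGP}.

\begin{lemma}\label{lem:key}
We have $\sum_{n\ge1}T^nH\le C$, and $T^nH\le C/n$ for $n\ge1$.
\end{lemma}

\begin{proof}
Put $F=KH$, so that $TH=(1+c_0)F$. It suffices to prove the claims for $F$. This function is bounded, and $\sup_\theta\int F(\theta,z)\,dz<\infty$. Since $(1-K)H\le C|u|^{2\eps}$, \eqref{eq:mom} gives
\[
TF=K\,QH-K\,Q((1-K)H)\ge(1+c_0-C|u|^\eps)F.
\]
Hence $TF-F\ge c_0F/2$ for small $|u|$. For all other $u$, the function $1-K=1-T1$ is bounded below. Therefore $c_0F/2\le TF-F+C(1-T1)$ everywhere. Applying $T^k$ and summing, we obtain
\begin{equation}\label{eq:tele}
\frac{c_0}2\sum_{k=1}^nT^kF\le T^{n+1}F+C\,(T1-T^{n+1}1).
\end{equation}
This proves the first claim.

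Next we integrate \eqref{eq:tele} with respect to $\lambda$. By Frullani's formula,
\[
\lambda(T1-T^{n+1}1)=\int\E_\theta\log\frac{R_{n+1}}{R_1}\,\pi_{s_0}(d\theta)
\le C+\log(n+1)+\sup_\theta\E_\theta\max_{k\le n}S_k.
\]
The right-hand side is $O(\sqrt n)$ by Doob's inequality. Indeed, the Poisson equation for the uniformly ergodic chain $(\Theta_k)$ shows that $S_k$ differs by a bounded amount from a martingale whose increments have bounded variances. Since $\lambda$ is $Q$-invariant, $\lambda(T^kF)$ decreases in $k$. So \eqref{eq:tele} yields $\lambda(T^nF)\le Cn^{-1/2}$.

Both $\|T^nF\|_\infty$ and $\sup_\theta\int T^nF\,dz$ are bounded in $n$. Lemma~\ref{lem:free}(c) now gives $T^{k+n}F\le Q^kT^nF\le C/n$ for $k\in\{n,n+1\}$.
\end{proof}

For $b\ge0$ define
\[
\Delta_n(b)=\varphi_n(0)-\varphi_n(2b),\qquad \delta_n(b)=n^{-1}\min\big(1,(1+b)n^{-1/2}\big).
\]
We compare the killed walk with a free walk and its mirror image. For iid steps, an approximate reflection of this kind is used by Denisov et al.\ \cite{DTW}.

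\begin{proposition}\label{prop:refl}
Let $\chi$ be bounded and let $g$ be a smooth test function. Uniformly in $n\ge1$, $b\ge0$ and $\theta\in\bS$,
\begin{align}
\E_\theta\exp(-e^{-b}R_n)&=\Phi_n(b)-\Phi_n(-b)+O(n^{-1/2}),\label{eq:r1}\\
\E_\theta[\chi(\Theta_n)\exp(-e^{-b}R_n);S_n\le0]&=\pi_{s_0}(\chi)\big(\tfrac12-\Phi_n(-2b)\big)+O(n^{-1/2}),\label{eq:r2}\\
\E_\theta[g(U_n)\exp(-e^{-b}R_n)]&=\lambda(g)\Delta_n(b)+O(\delta_n(b)).\label{eq:r3}
\end{align}
\end{proposition}

\begin{proof}
We shift the walk so that it starts at $u=(\theta,-b)$, and put $t_k=T^kH(u)$. By Lemma~\ref{lem:key}, $\sum_{k\ge0}t_k\le C$ and $t_k\le C/k$. Since $Q-T=(1-K)Q$, every bounded $G$ satisfies
\begin{equation}\label{eq:duh}
Q^nG-T^nG=\sum_{k=0}^{n-1}T^k\big((1-K)\,Q^{n-k}G\big).
\end{equation}
We will also use the bound $(1-K)(1+|z|)^2\le CH$.

For $a\ge0$ take $G=\chi\,\1(z\le-a)-\pi_{s_0}(\chi)\,\1(z>a)$. By Lemma~\ref{lem:free}(b),
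\[
Q^lG(\cdot,z)=\pi_{s_0}(\chi)\big(\Phi_l(-a-z)-\Phi_l(-a+z)\big)+O(l^{-1/2}).
\]
This is $O((1+|z|)l^{-1/2})$. So the right-hand side of \eqref{eq:duh} at $u$ is bounded in absolute value by $C\sum_{k<n}t_k(n-k)^{-1/2}$. Splitting this sum at $n/2$ shows that it is $O(n^{-1/2})$. Moreover, $T^n\1(z>a)\le CT^nH\le C/n$. The choice $a=0$, $\chi=1$ now gives \eqref{eq:r1}, and $a=b$ gives \eqref{eq:r2}.

By \eqref{eq:r1}, $T^n1(u)\le C\min(1,(1+b)n^{-1/2})$. Hence
\[
t_n\le T^{\lfloor n/2\rfloor}1(u)\,\big\|T^{\lceil n/2\rceil}H\big\|_\infty\le C\delta_n(b).
\]
Now take $G(\cdot,z)=g(\cdot,z+b)-g(\cdot,z-b)$. We choose $\eps$ so small that $|g(\cdot,z-b)|\le CH$. Then $T^nG(u)$ differs from the left-hand side of \eqref{eq:r3} by $O(t_n)$. By Lemma~\ref{lem:free}(a),
\[
Q^lG(\cdot,z)=\lambda(g)\big(\varphi_l(b+z)-\varphi_l(b-z)\big)+O\big(\epsilon_l(b+z)+\epsilon_l(b-z)\big).
\]
Since $\epsilon_n(b)\le C\delta_n(b)$, this gives $Q^nG(u)=\lambda(g)\Delta_n(b)+O(\delta_n(b))$.

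It remains to bound the sum in \eqref{eq:duh}. We have $|\varphi_l'|\le C\epsilon_l$. The function $\epsilon_l$ is at least $l^{-3/2}$ and has Lipschitz constant $Cl^{-3/2}$, so $\epsilon_l(b+z)\le C(1+|z|)\epsilon_l(b)$. It follows that $|Q^lG(\cdot,z)|\le C(1+|z|)^2\epsilon_l(b)$. Thus the sum is bounded by
\[
C\sum_{k<n}t_k\,\epsilon_{n-k}(b)\le C\delta_n(b)\Big(\sum_{k\le n/2}t_k+\sum_{l\ge1}\epsilon_l(b)\Big)\le C\delta_n(b),
\]
because $\sum_l\epsilon_l(b)$ is bounded uniformly in $b$.
\end{proof}

We record some consequences for an arbitrary test function $g$. For $b\ge1$ we have $\Delta_n(b)\asymp n^{-1/2}\min(1,b^2/n)$, and hence $\delta_n(b)\le C(n^{-1/2}+b^{-1})\Delta_n(b)$. Approximation by smooth test functions gives
\begin{align}
\E_\theta[|g(U_n)|\exp(-e^{-b}R_n)]&\le C\Delta_n(b),&&n,b\ge1,\label{eq:k1}\\
\E_\theta[g(U_n)\exp(-e^{-b}R_n)]&=(\lambda(g)+o(1))\Delta_n(b),&&\min(n,b)\to\infty.\label{eq:k2}
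\end{align}
Furthermore, uniformly in $b\in\R$ and $\theta$,
\begin{equation}\label{eq:conc}
\begin{split}
\P_\theta(b\le\log R_n\le b+1)&\le Cn^{-1/2},\\
\E_\theta[|g(U_n)|;\,b\le\log R_n\le b+1]&\le Cn^{-1}.
\end{split}
\end{equation}
For $b\ge0$, bound the indicator by $C(\exp(-e^{-b-1}R_n)-\exp(-e^{-b}R_n))$, and use \eqref{eq:r1} and \eqref{eq:r3} with a smooth majorant of $|g|$. For $b<0$ the bound with $b=0$ works with a larger constant, since $R_n\ge\theta'\bB\ge c$.

The critical case $s_0=1$ also requires a local limit theorem for $\log R_n$.

\begin{lemma}\label{lem:localR}
Let $\chi$ be bounded. Let $\psi$ be continuous on $(0,\infty)$ with $|\psi(a)|\le C\min(a,1/a)^c$, and put $c_\psi=\int_0^\infty\psi(a)\,da/a$. As $\min(n,\ell)\to\infty$,
\[
\E_\theta[\psi(e^{-\ell}R_n)\chi(\Theta_n);S_n\le0]=2c_\psi\,\varphi_n(2\ell)\,\pi_{s_0}(\chi)+o(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
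By \eqref{eq:conc}, we may assume that $\psi$ is Lipschitz with compact support in $(0,\infty)$. Put
\[
F(b)=\sqrt n\,\E_\theta[\psi(e^{-\ell-b}R_n)\chi(\Theta_n);S_n\le0].
\]
By \eqref{eq:conc}, $|F|\le C$. We first show that $F(b)-F(0)\to0$ for each $b\ge0$. Fix $k$, let $n\ge2k$, and set
\[
G(u)=\sqrt n\,\E_u[\psi(e^{-\ell}R_{n-k})\chi(\Theta_{n-k});S_{n-k}\le0].
\]
Then $\|G\|_\infty\le C$ with $C$ independent of $k$, and
\[
Q^kG(\theta,-b)=\sqrt n\,\E_\theta\big[\psi(e^{-\ell-b}(R_n-R_k))\chi(\Theta_n);S_n\le b\big].
\]
For $a,a_1\ge0$ we have $|\psi(a+a_1)-\psi(a)|\le Ca_1^\eps e^{-a}$. Condition on the first $k$ steps and use \eqref{eq:r1}, whose left-hand side increases in $b\in\R$. It follows that replacing $R_n-R_k$ by $R_n$ costs at most
\[
Ce^{-\eps\ell}\,\E_\theta\big[(1+\ell+b+|S_k|)R_k^\eps\big]\to0.
\]
By \eqref{eq:conc}, replacing $\{S_n\le b\}$ by $\{S_n\le0\}$ then costs $O(n^{-1/2})$. Thus $F(b)=Q^kG(\theta,-b)+o(1)$. Lemma~\ref{lem:free}(c) gives $\limsup|F(b)-F(0)|\le C(1+b)k^{-1/2}$, and $k$ is arbitrary.

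We identify $F(0)$ by averaging. The function $\Psi(a)=\int_a^\infty\psi(t)\,dt/t-c_\psi e^{-a}$ is $O(\min(a,1/a))$, and
\[
\int_0^L\psi(e^{-b}a)\,db=c_\psi\big(\exp(-e^{-L}a)-e^{-a}\big)+\Psi(e^{-L}a)-\Psi(a).
\]
Insert $a=e^{-\ell}R_n$ and apply \eqref{eq:r2} and \eqref{eq:conc}. This gives
\[
\int_0^LF(b)\,db=c_\psi\,\pi_{s_0}(\chi)\sqrt n\,\big(\Phi_n(-2\ell)-\Phi_n(-2\ell-2L)\big)+O(1),
\]
where the error is uniform in $L$. For fixed $L$, bounded convergence now yields
\[
F(0)=2c_\psi\sqrt n\,\varphi_n(2\ell)\,\pi_{s_0}(\chi)+O(1/L)+o(1).
\]
Let $L\to\infty$.
\end{proof}

\subsection{A second tail index}
Suppose that $s_0>1$. Then there is a unique $s_1\in(s_0,\kappa)$ with $m(s_1)=m(1)$. Put
\[
\zeta=s_1-1,\qquad\gamma(p)=\Lambda(1+p)-\Lambda(1).
\]
The function $\gamma$ is negative on $(0,\zeta)$ and vanishes at the endpoints. From \eqref{eq:mom}, by subadditivity or Minkowski's inequality, we get
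\begin{equation}\label{eq:tailsum}
\E_u^1\Big(\sum_{k\ge l}|U_k|\Big)^p\le C|u|^pe^{l\gamma(p)},\qquad0<p<\zeta,\quad l\ge0.
\end{equation}
In particular, $R_\infty$ is finite under $\P_u^1$. We find its tail by Goldie's implicit renewal method \cite{Go}.

\begin{lemma}\label{lem:perp}
There is $c_*>0$ such that, for all $\theta\in\bS$,
\[
v^\zeta\,\P_\theta^1(R_\infty>v)\to c_*\,r_{s_1}(\theta)/r_1(\theta),\qquad v\to\infty.
\]
\end{lemma}

\begin{proof}
Put $H_1=r_{s_1}/r_1$. Since $m(s_1)=m(1)$, we have $Q_1(H_1g)=H_1Q_{s_1}g$. Let $\psi$ be Lipschitz, zero near $0$ and constant near $\infty$. Define $F(u)=\E_u^1\psi(R_\infty)$ and
\[
G(u)=F(u)-Q_1F(u)=\E_u^1\big[\psi(R_\infty)-\psi(R_\infty-u'\bB)\big].
\]
Choose $p$ with $\max(0,\zeta-1)<p<\zeta$. By \eqref{eq:tailsum}, $|F|\le C|u|^p$ and $|G|\le C\min(1,|u|^{1+p})$. Both functions are continuous in $z$ in the supremum norm, because $z\mapsto\psi(e^z)$ is uniformly continuous. Hence $Q_1^nF\to0$, the ratio $G/H_1$ is a test function, and
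\[
F/H_1=\sum_{n\ge0}Q_{s_1}^n(G/H_1).
\]
By Lemma~\ref{lem:free}(d), $v^\zeta\E_\theta^1\psi(R_\infty/v)/H_1(\theta)$ has a limit that does not depend on $\theta$. Replacing $\psi$ by $\psi(a\,\cdot)$ multiplies this limit by $a^\zeta$. For each $a>1$ we can choose $\psi$ with $\psi\le\1_{(1,\infty)}\le\psi(a\,\cdot)$. Letting $a\downarrow1$ proves the convergence with some $c_*\ge0$.

To see that $c_*>0$, let $g\ge0$ be a non-zero continuous function of $z$ supported in $[0,1]$. By Lemma~\ref{lem:free}(d), the sum $\sum_nQ_1^n(H_1g)=H_1\sum_nQ_{s_1}^ng$ is bounded on the strip $0\le z\le1$, and it is at least $c|u|^\zeta$ for small $|u|$. By the strong Markov property, the walk visits the strip with $\P_u^1$-probability at least $c|u|^\zeta$. On this event, $R_\infty$ is at least the smallest entry of $\bB$.
\end{proof}

\section{The extremogram and cross-extremogram at all lags}\label{sec:main}

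Fix $i,j,A,B$. We use the abbreviations
\[
n=h-1,\qquad v=x^2,\qquad\ell=\log v,\qquad m_0=m(s_0),\qquad m_1=m(1).
\]
The walk now starts at the unit vector $\be$ of coordinate $(1,j)$, and we write $\E^s=\E^s_\be$ and $\P^s=\P^s_\be$. Put $f(a)=\P(\sqrt a\,Z_{j,0}\in B)$. By (H2), $f$ is positive on $(0,\infty)$ and continuously differentiable on $[0,\infty)$, with
\begin{equation}\label{eq:f}
f(0)=0,\qquad|f'(a)|\le C\min(a^{\bar s-1},a^{-3/2}).
\end{equation}
In particular, $f$ and $f'$ are uniformly continuous. For $y\in(0,\infty)^D$ define
\begin{gather*}
\xi=R_n/v,\qquad\eta=U_n'y,\\
I_n(y)=\E f(\eta),\qquad J_n(y)=\E[f(\xi+\eta)-f(\xi)].
\end{gather*}
By \eqref{eq:dual} and stationarity,
\begin{equation}\label{eq:rep}
\rho_{ij}(h,x)=\E J_n(\bY_x)-\E J_n(\bW_0/v).
\end{equation}
The constants in our results are built from the positive quantities
\[
M_s=r_s(\be)\int_0^\infty f(a)a^{-s-1}da,\qquad L_s(y)=\int\frac{(\theta'y)^s}{r_s(\theta)}\,\pi_s(d\theta).
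\]

We begin with the limiting extremogram. Its asymptotics are of Bahadur--Rao type; such results for products of random matrices are due to Buraczewski and Mentemeier \cite{BM}.

\begin{proposition}\label{prop:limit}
Assume {\rm(H1)--(H3)}. Then $\rho_{ij}(h)=\E I_{h-1}(\bY)>0$ for all $h\ge1$. As $h\to\infty$,
\[
\rho_{ij}(h)\sim c_{ij}\,h^{-1/2}m_0^h,\qquad c_{ij}=\frac{M_{s_0}\,\E L_{s_0}(\bY)}{m_0\sqrt{2\pi\Lambda''(s_0)}}.
\]
\end{proposition}

\begin{proof}
For fixed $n$ we have $J_n\to I_n$ uniformly as $x\to\infty$. So the first claim follows from \eqref{eq:rep} and Lemma~\ref{lem:Y}.

Let $g_y(u)=f(u'y)/r_{s_0}(u)$. By \eqref{eq:com}, $I_n(y)=m_0^nr_{s_0}(\be)Q_{s_0}^ng_y(\be)$. A substitution gives $r_{s_0}(\be)\lambda_{s_0}(g_y)=M_{s_0}L_{s_0}(y)$. By \eqref{eq:f}, $g_y$ is a test function with $g_y\le C|y|^{s_0}e^{-c|z+\log|y||}$. For $y,\tilde y$ in a compact subset of $(0,\infty)^D$ we also have
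\begin{equation}\label{eq:equi}
|g_y-g_{\tilde y}|\le C|y-\tilde y|\,e^{-c|z|}.
\end{equation}
Hence Lemma~\ref{lem:free}(a) and (c) yield
\begin{equation}\label{eq:I}
I_n(y)\sim M_{s_0}L_{s_0}(y)\,m_0^n\varphi_n(0),\qquad I_n(y)\le C|y|^{s_0}m_0^n\varphi_n(0).
\end{equation}
The first relation holds locally uniformly in $y$, and the second for all $y$. Dominated convergence completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)}. Let $A,B$ be non-empty finite unions of non-degenerate intervals, bounded away from zero. Define $\tilde\rho_{ij}(h,x)$ as follows.
\begin{itemize}
\item[(i)] If $s_0<1$, then $\tilde\rho_{ij}(h,x)=\rho_{ij}(h)(1-\Xi(h,x))$.
\item[(ii)] If $s_0=1$, then $\tilde\rho_{ij}(h,x)=\rho_{ij}(h)(1+\Xi(h,x))$.
\item[(iii)] If $s_0>1$, then $\tilde\rho_{ij}(h,x)=\rho_{ij}(h)+c_{ij}^*\,x^{-2\zeta}m_1^h$, where
\[
c_{ij}^*=c_*\,\zeta s_1M_{s_1}\,\E L_1(\bY)/m_1>0.
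\]
\end{itemize}
Then
\[
\lim_{x\to\infty}\ \sup_{h\ge1}\Big|\frac{\rho_{ij}(h,x)}{\tilde\rho_{ij}(h,x)}-1\Big|=0.
\]
\end{theorem}

\begin{proof}
It suffices to consider sequences $x\to\infty$ along which $h$ is constant or tends to infinity. For constant $h$, the numerator and the denominator both tend to $\rho_{ij}(h)>0$. So let $\min(n,\ell)\to\infty$. In the three cases, respectively, put
\[
\cN=m_0^n\Delta_n(\ell),\qquad\cN=m_0^n\big(\varphi_n(0)+\varphi_n(2\ell)\big),\qquad\cN=m_0^n\varphi_n(0)+m_1^nv^{-\zeta}.
\]
In cases (i) and (ii) let $\tilde J_n(y)=M_{s_0}L_{s_0}(y)\,\cN$. In case (iii) let
\[
\tilde J_n(y)=M_{s_0}L_{s_0}(y)\,m_0^n\varphi_n(0)+c_*\zeta s_1M_{s_1}L_1(y)\,m_1^nv^{-\zeta}.
\]
We will show that, for some $s_-,s_+\in(0,\kappa)$,
\begin{align}
|J_n(y)|&\le C\,(|y|^{s_-}+|y|^{s_+})\,\cN&&\text{for all }y,\label{eq:dom}\\
J_n(y)&=\tilde J_n(y)+o(\cN)&&\text{locally uniformly on }(0,\infty)^D.\label{eq:asy}
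\end{align}
These two relations prove the theorem. Indeed, by \eqref{eq:dom} the second term in \eqref{eq:rep} is $o(\cN)$. By Lemma~\ref{lem:Y} and uniform integrability, the first term is $\E\tilde J_n(\bY)+o(\cN)$. This is asymptotic to $\tilde\rho_{ij}(h,x)$ by Proposition~\ref{prop:limit}, because $\varphi_n(2\ell)=\varphi_n(0)\,\Xi(n,x)$ and $1\pm\Xi(n,x)\sim1\pm\Xi(h,x)$.

\medskip
\noindent\emph{Case} (i). By \eqref{eq:com},
\[
J_n(y)=m_0^nr_{s_0}(\be)\,\E^{s_0}\Big[\frac{f(\xi+\eta)-f(\xi)}{r_{s_0}(U_n)}\Big].
\]
By \eqref{eq:f}, $|f(\xi+\eta)-f(\xi)|\le C(1+\xi)^{-1/2}\min(1,\eta)$. Choose $0<\eps<\min(s_0,1-s_0,\kappa-s_0)$, and put $s_\pm=s_0\pm\eps$ and $g_0=e^{-\eps|z|}$. Since $s_+<1$,
\[
\min(1,\eta)/r_{s_0}(U_n)\le C(|y|^{s_-}+|y|^{s_+})\,g_0(U_n).
\]
By \eqref{eq:k1}, for $k\ge0$,
\[
\E^{s_0}[g_0(U_n);\xi\le e^k]\le C\Delta_n(\ell+k)\le C(1+k)^2\Delta_n(\ell).
\]
Summation over $k$ proves \eqref{eq:dom}. It also shows that, for $L\ge1$,
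\begin{equation}\label{eq:large}
\E^{s_0}[g_0(U_n)(1+\xi)^{-1/2};\xi>L]\le CL^{-1/3}\Delta_n(\ell).
\end{equation}
Since $\Delta_n(\ell-\log2)\sim\Delta_n(\ell)$, relation \eqref{eq:k2} gives, for fixed $L$,
\begin{equation}\label{eq:middle}
\E^{s_0}[g_0(U_n);L^{-1}\le\xi\le L]\le C_L\,\E^{s_0}[g_0(U_n)(e^{-\xi}-e^{-2\xi})]=o(\Delta_n(\ell)).
\end{equation}
By \eqref{eq:f} and the uniform continuity of $f$ and $f'$,
\[
|f(\xi+\eta)-f(\xi)-e^{-\xi}f(\eta)|\le w(\xi)\min(1,\eta),
\]
where $w(a)\le C(1+a)^{-1/2}$ and $w(a)\to0$ as $a\downarrow0$. We use \eqref{eq:k1} on $\{\xi<L^{-1}\}$, and \eqref{eq:middle} and \eqref{eq:large} elsewhere. Letting $L\to\infty$, we get
\[
J_n(y)=m_0^nr_{s_0}(\be)\,\E^{s_0}[g_y(U_n)e^{-\xi}]+o(\cN).
\]
Now \eqref{eq:asy} follows from \eqref{eq:k2} and \eqref{eq:equi}.

\medskip
\noindent\emph{Case} (ii). Put $\chi_y(\theta)=\theta'y/r_1(\theta)$, so that $\pi_1(\chi_y)=L_1(y)$. By \eqref{eq:com},
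\[
J_n(y)=m_0^nr_1(\be)\,\E^1[\chi_y(\Theta_n)\Psi(\xi,\eta)],\qquad\Psi(\xi,\eta)=\int_0^1f'(\xi+t\eta)\,dt.
\]
Let $w(a)=\min(a,1/a)^c$ with $c=\min(1,\bar s-1)$. By \eqref{eq:f} and the bound $|\Psi|\le1/\eta$, we have $|\Psi|\le C(w(\xi)+w(\eta))$. Since $aw(a)$ is non-decreasing,
\[
\chi_y(\Theta_n)w(\eta)=\eta w(\eta)/r_1(U_n)\le C|y|\,w(|y||U_n|).
\]
So \eqref{eq:conc} and Lemma~\ref{lem:free}(c) give \eqref{eq:dom} with $s_\pm=1$.

Now let $y$ range over a compact subset of $(0,\infty)^D$, so that $\eta\asymp e^{S_n}$. Consider
\[
\mathcal E=\Psi(\xi,\eta)-e^{-\xi}f(\eta)/\eta-f'(\xi)\,\1(S_n\le0).
\]
We have $|\mathcal E|\le C(w(\xi)+w(\eta))$. Moreover, $\mathcal E\to0$ when either of $\xi,\eta$ tends to $0$ or $\infty$, uniformly in the other. At $0$ this follows from $f'(0)=0$ and the uniform continuity of $f'$. At $\infty$ each of the three terms vanishes. Hence for every $\eps>0$ there is $L$ such that
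\[
|\mathcal E|\le\eps\big(w(\xi)^{1/2}+w(\eta)^{1/2}\big)+C\,\1(|\log\xi|\le L,\ |S_n|\le L).
\]
By Lemma~\ref{lem:free}(c) and both parts of \eqref{eq:conc}, it follows that $\E^1|\mathcal E|=o(n^{-1/2})$.

Two terms remain. By \eqref{eq:k2} and \eqref{eq:equi},
\[
r_1(\be)\,\E^1[\chi_y(\Theta_n)e^{-\xi}f(\eta)/\eta]=M_1L_1(y)\big(\varphi_n(0)-\varphi_n(2\ell)\big)+o(n^{-1/2}).
\]
For the other term we apply Lemma~\ref{lem:localR} with $\psi=f'$. Note that $\chi_y$ is linear in $y$ and that $\int_0^\infty f'(a)\,da/a=\int_0^\infty f(a)a^{-2}da$. We obtain
\[
r_1(\be)\,\E^1[\chi_y(\Theta_n)f'(\xi);S_n\le0]=2M_1L_1(y)\,\varphi_n(2\ell)+o(n^{-1/2}).
\]
Adding the two relations proves \eqref{eq:asy}.

\medskip
\noindent\emph{Case} (iii). Here we write $J_n(y)=I_n(y)+\E\mathcal E$ with $\mathcal E=f(\xi+\eta)-f(\xi)-f(\eta)$. The term $I_n$ is covered by \eqref{eq:I}. The mean value theorem and \eqref{eq:f} give
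\begin{equation}\label{eq:E}
|\mathcal E|\le C\min(\xi,\eta)\,\min\big(1,\max(\xi,\eta)^{\bar s-1}\big).
\end{equation}
Let $n_*=\zeta\ell/\log(m_1/m_0)$ be the value of $n$ at which $m_0^n=m_1^nv^{-\zeta}$.

On $\{\xi<\eta\}$, \eqref{eq:E} gives $|\mathcal E|\le C\xi^\eps\eta^{s_0}$ for all small $\eps\ge0$. For $\eps>0$, \eqref{eq:com} and \eqref{eq:mom} yield
\[
\E[\xi^\eps\eta^{s_0}]\le C|y|^{s_0}m_0^n\,v^{-\eps}\,n\,e^{n(\Lambda(s_0+\eps)-\Lambda(s_0))}.
\]
We have $\Lambda(s_0+\eps)-\Lambda(s_0)=O(\eps^2)$. So for a small fixed $\eps$, this bound is $|y|^{s_0}o(\cN)$ when $n\le2n_*$. When $n>2n_*$, we take $\eps=0$ and use $\E\eta^{s_0}\le C|y|^{s_0}m_0^n$ and $m_0^n\le m_1^nv^{-2\zeta}$. In both ranges,
\[
\E[|\mathcal E|;\xi<\eta]=|y|^{s_0}\,o(\cN).
\]

For the complementary event, let $\chi_y$ be as in case (ii) and put $\xi_\infty=R_\infty/v$ and $G=\eta^{-1}\mathcal E\,\1(\eta\le\xi)$. By \eqref{eq:com} and \eqref{eq:E},
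\begin{equation}\label{eq:G}
\E[\mathcal E;\eta\le\xi]=m_1^nr_1(\be)\,\E^1[\chi_y(\Theta_n)G],\qquad|G|\le C\min(1,\xi_\infty^{\bar s-1}).
\end{equation}
Since $\bar s-1>\zeta$, Lemma~\ref{lem:perp} shows that this expectation is $O(|y|m_1^nv^{-\zeta})$. This proves \eqref{eq:dom} with $s_-=1$ and $s_+=s_0$. It also proves \eqref{eq:asy} for $n\le(1-\delta)n_*$ with any fixed $\delta>0$, because $m_1^nv^{-\zeta}=o(\cN)$ in that range.

It remains to treat $n>(1-\delta)n_*$. By strict convexity and $\Lambda(s_1)=\Lambda(1)$,
\[
\frac{n_*}{\ell}=\frac{s_1-s_0}{\Lambda(s_1)-\Lambda(s_0)}+\frac{s_0-1}{\Lambda(1)-\Lambda(s_0)}>\frac1{\Lambda'(s_1)}+\frac1{|\Lambda'(1)|}.
\]
Put
\[
k_0=\lceil(1+\delta)\ell/\Lambda'(s_1)\rceil,\qquad k_1=k_0+\lceil(1+\delta)\ell/|\Lambda'(1)|\rceil.
\]
We fix $\delta$ so small that $n-k_1\to\infty$. We claim that, for all $\eps,\eps_1>0$,
\begin{equation}\label{eq:over}
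\P^1\Big(\xi_\infty>\eps,\ \sum_{k\ge k_1}|U_k|>\eps_1\Big)=o(v^{-\zeta}).
\end{equation}
As $p\downarrow0$, we have $\gamma(\zeta-p)\sim-p\Lambda'(s_1)$ and $\gamma(p)\sim-p|\Lambda'(1)|$. So for a small fixed $p$, both $e^{k_0\gamma(\zeta-p)}$ and $e^{(k_1-k_0)\gamma(p)}$ are at most $v^{-p(1+\delta/2)}$. Markov's inequality and \eqref{eq:tailsum} give
\[
\P^1\Big(\sum_{k\ge k_0}|U_k|>cv\Big)\le Cv^{p-\zeta}e^{k_0\gamma(\zeta-p)}\le Cv^{-\zeta-p\delta/2}.
\]
Let $V=\sum_{k\le k_0}|U_k|$. By \eqref{eq:mom}, $\E^1V^\zeta\le C\ell^{\zeta+1}$. Conditioning at time $k_0$, we obtain
\begin{align*}
\P^1\Big(V>cv,\ \sum_{k\ge k_1}|U_k|>\eps_1\Big)&\le Cv^{p-\zeta}\,\E^1\big[V^{\zeta-p}|U_{k_0}|^p\big]\,e^{(k_1-k_0)\gamma(p)}\\
&\le C\ell^{\zeta+1}v^{-\zeta-p\delta/2}.
\end{align*}
These two bounds prove \eqref{eq:over}.

We now compare the three variables $G$, $f'(R_{k_1}/v)$ and $f'(\xi_\infty)$ for bounded $y$. Each is bounded in absolute value by $C\min(1,\xi_\infty^{\bar s-1})$. By Lemma~\ref{lem:perp}, the event $\{\xi_\infty\le\eps\}$ contributes at most $C\eps^{\bar s-s_1}v^{-\zeta}$ to their $L^1(\P^1)$-norms. The event $\{\xi_\infty>\eps\}$ has probability at most $C\eps^{-\zeta}v^{-\zeta}$. On it, outside the event in \eqref{eq:over}, both $\eta$ and $\xi_\infty-R_{k_1}/v$ are at most $C\eps_1$. If $\eps_1$ is small compared with $\eps$, then $\eta\le\xi$ there, and the three variables differ by an amount that tends to zero with $\eps_1$. We let $v\to\infty$, then $\eps_1\downarrow0$, and then $\eps\downarrow0$. It follows that the three variables agree up to $o(v^{-\zeta})$ in $L^1(\P^1)$.

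The variable $f'(R_{k_1}/v)$ is known at time $k_1$, and $n-k_1\to\infty$. The uniform ergodicity of $(\Theta_n)$ and Lemma~\ref{lem:perp} therefore give
\begin{align*}
r_1(\be)\,\E^1[\chi_y(\Theta_n)G]&=r_1(\be)L_1(y)\,\E^1f'(\xi_\infty)+o(v^{-\zeta})\\
&=c_*\zeta\,r_{s_1}(\be)L_1(y)\,v^{-\zeta}\int_0^\infty f'(a)a^{-s_1}da+o(v^{-\zeta}).
\end{align*}
Integration by parts turns the main term into $c_*\zeta s_1M_{s_1}L_1(y)v^{-\zeta}$. Together with \eqref{eq:G}, this proves \eqref{eq:asy}.
\end{proof}

\begin{remark}
The number $\Xi(h,x)$ is the probability that a Brownian bridge of length $h$, with variance parameter $\Lambda''(s_0)$, reaches the depth $\log x^2$. Informally, it is the share of the paths counted by $\rho_{ij}(h)$ on which the volatility would return to its ordinary level between the two extremes. These paths are lost to the covariance in case (i) and counted twice in case (ii). In case (iii), the effect of the first extreme survives at ordinary levels and shrinks by the factor $m(1)$ per step.
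\end{remark}

\begin{remark}
The conditioning event enters the proof only through Lemma~\ref{lem:Y}. So $xA$ may be replaced by $\tilde xA$ for any $\tilde x\sim x$. High quantiles of different components are asymptotically proportional. The theorem therefore also covers the componentwise quantile thresholds used in \cite{MM}, after a rescaling of $A$.
\end{remark}

\section{Some consequences and an example}\label{sec:cons}

The assumptions of Theorem~\ref{thm:main} remain in force. We first determine the lags at which the limit may replace the covariance.

\begin{corollary}\label{cor:horizon}
Let $h=h(x)\ge1$ and $x\to\infty$. If $s_0\le1$, then $\rho_{ij}(h,x)\sim\rho_{ij}(h)$ if and only if $h=o((\log x)^2)$. If $s_0>1$, the same relation holds if and only if $h-h_*(x)\to-\infty$, where
\[
h_*(x)=\frac{2(s_1-1)\log x-\frac12\log\log x}{\log(m(1)/m(s_0))}.
\]
\end{corollary}

\begin{proof}
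For $s_0\le1$ the condition is $\Xi(h,x)\to0$. For $s_0>1$, Proposition~\ref{prop:limit} turns it into $h^{1/2}(m_1/m_0)^hx^{-2\zeta}\to0$. This expression is of order one at $h_*(x)$. Each step in $h$ multiplies it by a factor between $m_1/m_0$ and $2m_1/m_0$.
\end{proof}

The sample extremogram is an empirical conditional probability, without centering. For its population version the three cases merge.

\begin{corollary}\label{cor:cond}
As $x\to\infty$, uniformly in $h\ge1$,
\[
\P(X_{j,h}\in xB\mid X_{i,0}\in xA)\sim\rho_{ij}(h)+\P(X_{j,0}\in xB).
\]
Moreover, there are $x_0$ and $h_0$ such that, for every $x\ge x_0$, the left-hand side exceeds $\P(X_{j,0}\in xB)$ for all $h\ge1$ and is strictly decreasing for $h\ge h_0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:Y}, $\P(X_{j,0}\in xB)\asymp v^{-\kappa}$. Suppose that $s_0\le1$. Then $\Xi(h,x)\to0$ for $h\le\ell^{3/2}$, and $\rho_{ij}(h)=o(v^{-\kappa})$ for larger $h$. This gives the first claim in this case.

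Suppose that $s_0>1$. For $h\le(1-\delta)n_*$ we have $m_1^hv^{-\zeta}=o(\rho_{ij}(h))$. Strict convexity and $\Lambda(0+)=\Lambda(\kappa)=0$ give
\[
\log\frac{m_1}{m_0}<(s_0-1)|\Lambda(1)|,\qquad(\kappa-s_1)\log\frac{m_1}{m_0}<(s_1-s_0)|\Lambda(1)|.
\]
Adding these inequalities yields $n_*|\Lambda(1)|/\ell>\kappa-\zeta$. Hence $m_1^hv^{-\zeta}=o(v^{-\kappa})$ for $h>(1-\delta)n_*$ if $\delta$ is small, and the first claim follows again.

Finally, $\tilde\rho_{ij}$ is positive. By Proposition~\ref{prop:limit}, in all three cases
\[
\limsup_{h\to\infty}\ \sup_{x\ge2}\ \tilde\rho_{ij}(h+1,x)/\tilde\rho_{ij}(h,x)<1.
\]
The uniformity in Theorem~\ref{thm:main} transfers both properties to $\rho_{ij}(h,x)$ for large $x$.
\end{proof}

Matsui and Mikosch \cite{MM} found spikes at the lag of one trading day in the extremograms of stock returns, and they judged these to be incompatible with a GARCH$(1,1)$ model. Corollary~\ref{cor:cond} gives a rigorous statement in this direction. At sufficiently high thresholds, no model satisfying (H1)--(H3), of any order or dimension, has spikes that recur indefinitely. The corollary does not exclude a spike before the model-dependent lag $h_0$.

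\begin{example}
The three cases correspond to $\Lambda'(1)>0$, $\Lambda'(1)=0$ and $\Lambda'(1)<0$. Every model with $m(1)\ge1$, and in particular every integrated model, belongs to case (i).

For the univariate GARCH$(1,1)$ model we have $m(s)=\E(\alpha_1Z_0^2+\beta_1)^s$ and $m(1)=\alpha_1+\beta_1$. The case is decided by the sign of
\[
\E\big[(\alpha_1Z_0^2+\beta_1)\log(\alpha_1Z_0^2+\beta_1)\big].
\]
For Gaussian ARCH$(1)$, $m(s)=(2\alpha_1)^s\,\Gamma(s+\frac12)/\sqrt\pi$. Let $\gamma_E$ be Euler's constant, so that the stationarity region is $\alpha_1<2e^{\gamma_E}$. Then $\Lambda'(1)=\log(\alpha_1/2)+2-\gamma_E$. Case (ii) occurs at $\alpha_1=2e^{\gamma_E-2}\approx0.482$, case (iii) below this value and case (i) above it. Thus all three cases occur among models with a finite fourth moment, which are those with $\alpha_1<3^{-1/2}\approx0.577$.
\end{example}

\begin{remark}
Irreducibility excludes the diagonal and triangular multivariate models discussed in \cite{MM}, whose components may have different tail indices; see also Damek and Matsui \cite{DaM}. Our results apply within any group of components that is not influenced by the others and satisfies (H1)--(H3). We make no claim about the remaining extremograms and cross-extremograms of such models.
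\end{remark}

\end{document}
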